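# The Price of Violating the Killing Condition in Tube-Certified Trajectory Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the state and input tubes of a smooth control-affine system must grow with a bound $U$ on the nominal input. Robust control contraction metrics give tubes independent of $U$ when the input vector fields are Killing fields of the metric. We measure tubes relative to small disturbances and small initial errors, and prove a gap theorem that holds for every controller. Either the input fields are Killing fields of a common metric near each point of an open dense subset of the operating region, or the tube gain is at least of order $\sqrt U$. More precisely, it is at least of order $U^{d/(d+1)}$, where the *depth* $d$ is determined by the Lie brackets of the input fields. For an analytic input matrix of full row rank and a compact region, static feedback achieves order $U^{1-2^{-d}}$. Both exponents are attained for every finite $d\ge1$. We also give necessary conditions for causal controllers that start with zero error. Finally, for the quadrotor model of Zhao et al., with position and velocity unconstrained, the optimal gain is bounded when roll and pitch are limited to $30^\circ$ and grows linearly in $U$ on their $60^\circ$ envelope.

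**Index Terms.** Robust control, nonlinear systems, contraction metrics, invariant tubes, performance limitations.

## I. Introduction

A feedback motion planner shrinks its state and input constraints by the radii of two tubes, and relies on a tracking controller to keep the robot inside them. Zhao et al. [1] compute such tubes from a robust control contraction metric (RCCM). Their synthesis conditions are independent of the nominal input if the dual metric $W$ and the columns $b_i$ of the input matrix satisfy the *Killing condition*

$$\partial_{b_i}W-\langle Db_i\,W\rangle=0,\qquad i=1,\dots,m. \tag{C1}$$

For their quadrotor they report that this condition cannot be met, and they impose bounds on the inputs.

Is this a limitation of the certificate or of the plant? If (C1) fails and the planner may use inputs as large as $U$, how fast must the tubes of the best controller grow?

### A. Related Work

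Condition (C1) is one of the strong conditions of Manchester and Slotine [2]. Contraction metrics were extended to $\mathcal L_2$ gains in [3], and have been used to construct tubes in [1], [4], [5] and recently [6]. These works give upper bounds for particular controllers.

The closest results on necessity are those of Yi, Wang and Manchester [7, Prop. 1] and Chaffey and Manchester [8, proof of Prop. 1]. Both assume that one smooth incremental or differential Lyapunov function works for all nominal inputs. Its derivative is affine in an unbounded input, so the coefficient must vanish, which gives a Killing equation. This argument does not cover controllers without such a function, and it gives no rate in $U$. Lizárraga [9] found obstructions of another kind, to the asymptotic stabilization of all trajectories.

Several of our tools are classical. Parts (a) and (b) of Lemma 1 are a Lie algebra form of the structure theorem for distal linear groups [10]. Lemma 2 adapts the criterion that a homogeneous space has an invariant metric exactly when its linear isotropy group is bounded. The scalings in Section IV are familiar from peaking [11] and from Sturm's error bounds for matrix inequalities [12]. The nonsingularity condition in Section VI is of the kind used in Clarke's inverse function theorem [13], and the feedback there uses the separation idea of Blackwell [14].

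### B. Contribution

We obtain lower bounds without assuming a Lyapunov function or any regularity of the controller.

1. For the gain from small disturbances and initial errors, every smooth plant of depth $d$ obeys a lower bound of order $U^{d/(d+1)}$. Growth slower than $\sqrt U$ therefore forces (C1) locally on an open dense set (Theorem 1, Corollary 1).
2. For analytic input matrices of full row rank on a compact region, this gain has exact order $1$, $\sqrt U$ or $U$ when $d=0$, $1$ or $\infty$. For every other $d$ we find the smallest and largest possible exponents (Theorem 2).
3. With zero initial error and a causal controller, a bounded gain forces a Killing property in the unmatched disturbance directions (Theorem 3).
4. For a class of rate-controlled vehicles, a determinant decides whether the gain is bounded (Theorem 4). In particular, no design for the quadrotor of [1] has state and input tube gains independent of the rate bounds.

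*Organization of the paper.* Section II defines the gains and the depth. Sections III and IV prove the lower and upper bounds. Section V treats zero initial error, and Section VI the quadrotor.

*Notations.* We write $\|\cdot\|$ for the Euclidean or induced norm, $DZ$ for a Jacobian, $\partial_Z$ for the entrywise derivative along $Z$, and $\langle A\rangle=A+A^\top$. The vectors $\mathbf e_j$ form the standard basis. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $U$.

## II. Problem Statement and Preliminaries

Consider

$$\dot x=f(x)+B(x)u+B_w(x)w, \tag{1}$$

where $f$, $B=[b_1,\dots,b_m]$ and $B_w$ are smooth on an open convex set $\Omega\subset\mathbb R^n$. The operating region $\mathcal X\subset\Omega$ is closed and has nonempty interior. For $U\ge1$, a *$U$-plan* is a solution $(x^\star,u^\star)$ of (1) with $w=0$, on a finite interval $[0,T]$, such that $x^\star(t)\in\mathcal X$ and $\|u^\star(t)\|\le U$.

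A *controller* is any rule that assigns a measurable input $u$ to a plan, an initial state and a disturbance. It is *causal* if $u$ on $[0,t]$ depends only on the data on $[0,t]$. All controllers that we construct have the form used in [1],

$$u=u^\star+k(x,x^\star), \tag{2}$$

with $k$ locally Lipschitz in $x$.

**Definition 1.** A controller has *tube gain* $\gamma$ at level $U$ if there is $\sigma_0>0$ with the following property. For every $U$-plan and every $\sigma\in(0,\sigma_0]$, if $\|x(0)-x^\star(0)\|\le\sigma$ and $\|w\|_{\mathcal L_\infty}\le\sigma$, then the solution exists on $[0,T]$ and

$$\|x-x^\star\|_{\mathcal L_\infty}\le\gamma\sigma,\qquad \|u-u^\star\|_{\mathcal L_\infty}\le\gamma\sigma. \tag{3}$$

It has *disturbance gain* $\alpha$ if the same holds, with $\alpha$ in place of $\gamma$, whenever $x(0)=x^\star(0)$. The infima over causal controllers are denoted by $\gamma(U)$ and $\alpha(U)$.

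Thus $\alpha(U)\le\gamma(U)$ and $\gamma(U)\ge1$, and either may be infinite. Both the controller and $\sigma_0$ may depend on $U$.

*Remark 1.* Suppose that an RCCM with $W^{-1}\le a_2I$ satisfies the hypotheses of [1, Thm. 1] for $z=(x,u)$, with constants $\alpha$ and $\lambda$. Then $\gamma(U)^2\le\alpha^2+\alpha\lambda a_2$ for every $U$. Our lower bounds are therefore also obstructions to such an RCCM.

### A. The depth of a matrix Lie algebra

Let $\mathfrak h$ be a Lie algebra of real $n\times n$ matrices. A quotient of two nested invariant subspaces is called *skew* if it has an inner product for which every element of $\mathfrak h$ acts skew-symmetrically.

**Definition 2.** The *depth* of $\mathfrak h$ is the least $d\ge0$ for which there are invariant subspaces $0=F_0\subset\dots\subset F_{d+1}=\mathbb R^n$ with every $F_j/F_{j-1}$ skew. It is $\infty$ if no such chain exists.

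Let $\mathcal A$ be the associative algebra generated by $I$ and $\mathfrak h$. Its Jacobson radical is
$$\mathcal R=\{A\in\mathcal A:\operatorname{tr}(AA')=0\text{ for all }A'\in\mathcal A\}.$$
Put $E_0=0$ and $E_j=\{v:\mathcal R^jv=0\}$. These subspaces are invariant.

**Lemma 1.** *Let $\mathfrak h$ have depth $d$.*

*(a) $d=\infty$ if and only if some $Q\in\mathfrak h$ has an eigenvalue with positive real part.*

*(b) If $d<\infty$, then $E_{d+1}=\mathbb R^n$ and every $E_j/E_{j-1}$ is skew.*

*(c) If $1\le d<\infty$, there are arbitrarily small $Q_1,\dots,Q_d\in\mathfrak h$ such that, for some $c>0$ and all large integers $L$,*

$$\max_{t\in\{0,\dots,L\}^d}\|e^{t_1Q_1}\cdots e^{t_dQ_d}\|\ge cL^d. \tag{4}$$

*Proof.* Finite depth implies that all elements of $\mathfrak h$ have purely imaginary spectrum. Assume this spectral property. We claim that a subquotient is skew if (i) it is irreducible, or (ii) every element of $\mathfrak h$ acts semisimply on it.

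Let $\mathfrak k$ be the Lie algebra induced on the subquotient. We have $\operatorname{tr}Q^2\le0$ on $\mathfrak k$, with equality exactly for nilpotent $Q$. Hence the nilpotent elements form the kernel of the invariant form $\operatorname{tr}(QQ')$, which is an ideal. In case (ii) this ideal is zero. In case (i) it is also zero, because by Engel's theorem its common kernel is a nonzero invariant subspace.

So $\mathfrak k$ has a definite invariant form. It is therefore the sum of its center and a compact semisimple algebra, and the latter generates a compact group by Weyl's theorem [15, Ch. IV]. Central elements are semisimple, by Schur's lemma in case (i), and have imaginary spectrum. Thus $\mathfrak k$ generates a bounded group. Averaging over its closure proves the claim.

Applying (i) to a composition series proves (a), since $\mathfrak h=-\mathfrak h$.

For (b), skew modules are completely reducible, so $\mathcal R$ annihilates them. Hence $\mathcal R^{d+1}=0$. Each $E_j/E_{j-1}$ is annihilated by $\mathcal R$, so it is a direct sum of irreducible modules and is skew by (i).

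For (c), let $\mathcal N$ be the set of nilpotent Jordan parts of elements of $\mathfrak h$. Let $F_j$ be the common kernel of all products of $j$ elements of $\mathcal N$, with $F_0=0$. Conjugation by $e^Q$, $Q\in\mathfrak h$, preserves $\mathcal N$, so the $F_j$ are invariant. Their successive quotients are skew by (ii). Therefore $F_d\ne\mathbb R^n$, and there are $Q_i\in\mathfrak h$ whose nilpotent parts satisfy $N_1\cdots N_d\ne0$.

Scale the $Q_i$ to be as small as desired, with norms below $\pi$. Then
$$G(t):=e^{t_1Q_1}\cdots e^{t_dQ_d}=\sum_\omega e^{\mathrm i\omega\cdot t}G_\omega(t),$$
where the $\omega\in(-\pi,\pi)^d$ are distinct and the $G_\omega$ are matrix polynomials. Their coefficients of $t_1\cdots t_d$ sum to $N_1\cdots N_d$, so their largest degree $d'$ is at least $d$. Let $\hat G_\omega$ be the homogeneous part of degree $d'$. In the Frobenius norm,
$$L^{-d-2d'}\sum_{t\in\{0,\dots,L\}^d}\|G(t)\|_F^2\longrightarrow\sum_\omega\int_{[0,1]^d}\|\hat G_\omega\|_F^2>0,$$
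since summation by parts shows that the cross terms tend to zero. This gives (4). ∎

### B. The depth of a plant

Let $\mathfrak g$ be the real Lie algebra of vector fields generated by $b_1,\dots,b_m$, and put $\mathfrak g(x)=\{Z(x):Z\in\mathfrak g\}$. The $b_i$ are *bracket generating* if $\mathfrak g(x)=\mathbb R^n$ throughout $\Omega$. The linear isotropy algebra at $x$ is the matrix Lie algebra

$$\mathfrak h_x=\{DZ(x):Z\in\mathfrak g,\ Z(x)=0\}.$$

Write $d(x)$ for its depth and $\mathcal A_x,\mathcal R_x,E_j(x)$ for the associated spaces. Let $S_j(x)$ be the space of $\mathfrak h_x$-invariant symmetric bilinear forms on $E_j(x)/E_{j-1}(x)$.

An interior point of $\mathcal X$ is *regular* if each of
$$\mathfrak g(x),\quad \{(Z(x),DZ(x)):Z\in\mathfrak g\},\quad \mathcal A_x,\quad \mathcal R_x,\quad E_j(x),\quad S_j(x)\qquad(1\le j\le n)$$
has constant dimension near it. Where the earlier spaces in this list have constant dimension, the next is a span or kernel of smooth data, so its dimension is semicontinuous. Hence regular points are open and dense in the interior of $\mathcal X$. Near them all these spaces, and $\mathfrak h_x$, form smooth vector bundles.

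**Definition 3.** The *depth $d$ of the plant* is the maximum of $d(x)$ over regular points.

It belongs to $\{0,\dots,n-1,\infty\}$ and does not depend on $f$ or $B_w$.

**Lemma 2.** *Near a regular point $x_0$ with $d(x_0)<\infty$ there is a smooth invertible matrix $P(x)$ such that*

$$A_i:=P^{-1}(Db_i\,P-\partial_{b_i}P)\qquad\text{and}\qquad P^{-1}QP,\quad Q\in\mathfrak h_x, \tag{5}$$

*are block upper triangular, with $d(x_0)+1$ skew-symmetric diagonal blocks. If the $b_i$ are analytic and bracket generating, then $d(x)$ is constant on $\Omega$, and when it is finite $P$ exists on all of $\Omega$.*

*Proof.* Let $\operatorname{ad}_Zv=\partial_Zv-DZ\,v$, and consider finite sums $\sum a_l\operatorname{ad}_{Z_l}$ with $Z_l\in\mathfrak g$ and smooth coefficients $a_l$. This space of operators is closed under commutators. Such a sum has order zero when $\sum a_lZ_l\equiv0$, and it is then multiplication by $-\sum a_lDZ_l$. Thus, locally, the elements of order zero are exactly the smooth sections of $\mathfrak h$.

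It follows that the derivation $A\mapsto[\operatorname{ad}_Z,A]$ preserves sections of $\mathfrak h$, and hence of $\mathcal A$. It preserves sections of $\mathcal R$ because $\operatorname{tr}[\operatorname{ad}_Z,A]=\partial_Z\operatorname{tr}A$. The identity
$$A\operatorname{ad}_Z=\operatorname{ad}_ZA-[\operatorname{ad}_Z,A]$$
now shows that $\operatorname{ad}_Z$ preserves sections of $E_j$, and that its induced action on forms preserves sections of $S_j$.

Elements of order zero act trivially on $S_j$. So $\operatorname{ad}_Z$ defines a connection on $S_j$ along the involutive distribution $\mathfrak g(x)$. It is flat, since $[\operatorname{ad}_Y,\operatorname{ad}_Z]=\operatorname{ad}_{[Y,Z]}$. By Frobenius' theorem, the positive definite form at $x_0$ given by Lemma 1(b) extends locally to a smooth parallel section. Choose the $j$th group of columns of $P$ in $E_j$, orthonormal modulo $E_{j-1}$ for this form. Since $\operatorname{ad}_{b_i}P=-PA_i$, the matrices (5) have the stated shape.

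In the analytic case, the pullback of $Z\in\mathfrak g$ by a short flow of $b_i$ is the convergent series $\sum_l t^l\operatorname{ad}_{b_i}^lZ/l!$. Hence the flows transport the spaces of pairs $(Z(x),DZ(x))$, and their differentials conjugate the algebras $\mathfrak h_x$. By Chow's theorem these flows connect any two points of $\Omega$, so the depth and all the listed dimensions are constant. As $\Omega$ is convex, the bundles are trivial and the parallel forms extend globally. The forms are invariant under the flows, so they remain positive definite. ∎

*Remark 2.* If $d(x_0)=0$, then $W=PP^\top$ satisfies (C1), whose left side equals $-P\langle A_i\rangle P^\top$. Conversely, (C1) passes to brackets and gives $\langle QW\rangle=0$ for $Q\in\mathfrak h_x$. So a regular point has depth zero exactly when (C1) has a positive definite solution near it.

## III. A Lower Bound for Every Controller

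### A. Fast loops

A plan can run around a loop in time $O(1/U)$. This returns the nominal state almost to its starting point and applies a prescribed linear map to the tracking error. We write $\delta=(x-x^\star)/\sigma$.

**Lemma 3.** *Let $x_0$ be regular and let $Q(x)\in\mathfrak h_x$ be smooth, with $Q(x_0)$ sufficiently small. For all large $U$ and all $y$ in a fixed neighborhood of $x_0$, there is a $U$-plan from $y$ to a point $y+O(1/U)$ with the following property. For any solution that has $w=0$ and satisfies (3) along this plan, with $\gamma\sigma\le1/U$, the initial and final errors obey*

$$\delta^+=e^{Q(y)}\delta^-+O(\gamma/U). \tag{6}$$

*The constants do not depend on $y$, $\gamma$, $\sigma$ or the solution.*

*Proof.* Lift $Z\in\mathfrak g$ to $\hat Z(x,G)=(Z(x),DZ(x)G)$ on $\Omega\times GL_n$. Lifting preserves brackets, so near $(x_0,I)$ the lifts span an involutive distribution of constant rank. Fix a Frobenius box whose projection is relatively compact in the interior of $\mathcal X$. The curve $s\mapsto(y,e^{sQ(y)})$, $0\le s\le1$, is tangent to the distribution. For small $Q(x_0)$ and $y$ near $x_0$ it stays in the box, and hence in one plaque.

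The $\hat b_i$ are bracket generating on each plaque. We use two standard facts about a bracket-generating family on a connected manifold [16, Chs. 5, 8]. From any point, some concatenation of its flows has an endpoint that is a submersion as a function of the flow times, at some value of those times. Also, any two points are joined by a concatenation, with times of either sign.

Following a concatenation of the first kind by one of the second, we reach $(x_0,e^{Q(x_0)})$ from $(x_0,I)$ with an endpoint map that is a submersion into the plaque. The implicit function theorem gives flow times, smooth in $y$, that lead from $(y,I)$ to $(y,e^{Q(y)})$. Thus $x'=B(x)v$ has uniformly bounded inputs $v_y$ on $[0,1]$ that produce a closed loop at $y$ with variational transition matrix $e^{Q(y)}$.

Let $\bar v>0$ bound these inputs. Put $\varepsilon=\bar v/U$ and $u^\star(t)=v_y(t/\varepsilon)/\varepsilon$ on $[0,\varepsilon]$. In the time $t/\varepsilon$ the drift is $\varepsilon f$, so $x^\star$ stays within $O(1/U)$ of the loop. The error satisfies
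$$\dot\delta=\sum_i u_i^\star Db_i(x^\star)\,\delta+r,\qquad \|r\|\le C(\gamma+U\gamma^2\sigma)\le C\gamma.$$
The transition matrices of the linear part are uniformly bounded, and the one over $[0,\varepsilon]$ equals $e^{Q(y)}+O(1/U)$. Variation of constants gives (6). ∎

### B. The square-root gap

**Theorem 1.** *Every smooth plant (1) of depth $d$ satisfies*

$$\gamma(U)\ge c\,U^{d/(d+1)},\qquad U\ge1,$$

*where the exponent is $1$ if $d=\infty$. The same bound holds for noncausal controllers.*

*Proof.* Since every tube gain is at least $1$, we may assume that $d\ge1$ and $U$ is large. Fix a regular point $x_0$ of depth $d$ and a controller of tube gain $\gamma$. Take $w=0$ and $\sigma\le\min\{\sigma_0,1/(\gamma U)\}$.

Starting at $x_0$, we concatenate plans from Lemma 3 for finitely many sections $Q$. Let $y_j$ and $\delta_j$ be the nominal state and the error after $j$ loops. Since $\|y_j-x_0\|\le Cj/U$, we may use up to $\lfloor cU\rfloor$ loops. We may choose any unit vector as $\delta_0$, and always $\|\delta_j\|\le\gamma$.

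*Case $d=\infty$.* By Lemma 1(a), we can choose $Q$ so that $Q(x_0)$ has eigenvalues with positive real part. Let $\Pi(y)$ be the smooth spectral projector of $Q(y)$ that continues these eigenvalues. There are a norm $|\cdot|$ and $\kappa>0$ such that $|e^{Q(y)}v|\ge(1+2\kappa)|v|$ on the range of $\Pi(y)$, for $y$ near $x_0$. By (6), the numbers $a_j=|\Pi(y_j)\delta_j|$ satisfy
$$a_{j+1}\ge(1+2\kappa)a_j-C\gamma/U.$$
Fix $\delta_0$ in the range of $\Pi(x_0)$. Either $C\gamma/U>\kappa a_0$, or $a_j\ge(1+\kappa)^ja_0$ for all $j\le\lfloor cU\rfloor$. Both alternatives give $\gamma\ge cU$.

*Case $1\le d<\infty$.* Extend the matrices of Lemma 1(c) to smooth sections $Q_i(x)$. For a large integer $L$, run the sequence of at most $dL$ loops that corresponds to a maximizer in (4). With $P$ from Lemma 2, put $\eta_j=P(y_j)^{-1}\delta_j$. Then
$$\eta_{j+1}=h_j\eta_j+O(\gamma/U),\qquad h_j=(P^{-1}e^{Q_{i_j}}P)(y_j).$$
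Let $\bar h_j$ be the same matrix evaluated at $x_0$. Both are block upper triangular with orthogonal diagonal blocks, and $\|h_j-\bar h_j\|\le CL/U$.

Conjugation by $S=\operatorname{diag}(I,LI,\dots,L^dI)$ divides each block above the diagonal by at least $L$. Therefore
$$\|Sh_jS^{-1}\|,\ \|S\bar h_jS^{-1}\|\le1+C/L,\qquad \|S(h_j-\bar h_j)S^{-1}\|\le CL/U.$$
The condition number of $S$ is $L^d$. Hence every product of consecutive $h_j$ has norm at most $CL^d$. By telescoping, the full products of the $h_j$ and of the $\bar h_j$ differ by at most $CL^{d+2}/U$.

Choose $\delta_0$ in the direction most expanded by the product in (4). The final error then gives
$$\gamma\ge L^d\left(c_1-CL^2/U-CL\gamma/U\right)$$
for a fixed $c_1>0$. Take $L=\lfloor\vartheta U^{1/(d+1)}\rfloor$, where $0<\vartheta\le1$ and $C\vartheta^2\le c_1/2$. Then $dL=o(U)$, $L^2\le\vartheta^2U$ and $L^{d+1}\le U$. It follows that $(1+C)\gamma\ge c_1L^d/2$.

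Neither case used causality. ∎

**Corollary 1.** *Suppose that $\liminf_{U\to\infty}\gamma(U)/\sqrt U=0$. Then (C1) has a smooth positive definite solution near every regular point. If the $b_i$ are analytic, then $\dim\mathfrak g\le n(n+1)/2$. If they are also bracket generating, such a solution exists on all of $\Omega$.*

*Proof.* Theorem 1 gives $d=0$, so Lemma 2 and Remark 2 apply. The Killing fields of a connected Riemannian $n$-manifold form a space of dimension at most $n(n+1)/2$, and an analytic field on $\Omega$ is determined by its restriction to an open set. ∎

*Remark 3.* For the kinematic car, $b_1=\cos\theta\,\partial_{p_1}+\sin\theta\,\partial_{p_2}+\tan\phi\,\partial_\theta$ and $b_2=\partial_\phi$. For $|\phi_0|<\pi/2$, the field
$$[b_2,[b_2,b_1]]-2\tan\phi_0\,[b_2,b_1]=2\sec^2\!\phi\,(\tan\phi-\tan\phi_0)\,\partial_\theta$$
vanishes at $\phi=\phi_0$ and has a nonzero nilpotent Jacobian there. So $d\ge1$, and $\gamma(U)\ge c\sqrt U$ whatever drift is added.

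## IV. Upper Bounds and Sharpness

In this section $\mathcal X$ is compact and $\operatorname{rank}B=n$ on $\Omega$. For a metric $M(x)$, write $\rho=(\delta^\top M\delta)^{1/2}$ and $\dot M=\partial_{f+Bu}M$. Put $A=Df+\sum u_iDb_i$.

**Lemma 4.** *Suppose that a smooth $M(x)\ge c_0I$ satisfies*

$$\tfrac12\delta^\top\big(\dot M+\langle MA\rangle\big)\delta\le C_0\,\rho\,\|M\delta\| \tag{7}$$

*for all $x\in\mathcal X$, $\|u\|\le U$ and $\delta$. Then a controller (2) has tube gain at most $C\max_{\mathcal X}\|M\|^{1/2}$ and disturbance gain at most $C$. Here $C$ depends only on the positive constants $c_0,C_0$, the plant and $\mathcal X$.*

*Proof.* Put $e=x-x^\star$, evaluate $M$ at $x^\star$, and let $\rho=(e^\top Me)^{1/2}$. With $B^\dagger=B^\top(BB^\top)^{-1}$, set
$$k=-(C_0+2)\,\rho\,B^\dagger(x^\star)\frac{Me}{\|Me\|},$$
and $k=0$ at $e=0$. This map is homogeneous of degree one in $e$ and smooth away from zero, so it is Lipschitz in $e$. Also $\|e\|,\|k\|\le C\rho$.

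For small $\rho$ we have $\dot e=A(x^\star,u^\star)e+B(x^\star)k+r$, with $\|r\|\le C(\|w\|+U\rho^2)$. While $CU\rho\le1$, inequality (7) gives
$$\rho\dot\rho\le\|Me\|\,(C\|w\|-\rho).$$
For sufficiently small $\sigma_0$, it follows that $\rho(t)\le\max\{\rho(0),C\sigma\}$ throughout the plan. ∎

**Theorem 2.** *(a) Let $\mathcal X$ be compact and let $B$ be analytic, with rank $n$ on $\Omega$. Then $\alpha(U)\le C$ and*

$$c\,U^{d/(d+1)}\le\gamma(U)\le C\,U^{1-2^{-d}}, \tag{8}$$

*where both exponents are $1$ if $d=\infty$. In particular, $\gamma(U)$ has exact order $1$, $\sqrt U$ or $U$ for $d=0$, $1$ or $\infty$, respectively.*

*(b) For every finite $d\ge1$, each of the two exponents in (8) is the exact exponent of some such plant of depth $d$.*

*Proof.* (a) The lower bound is Theorem 1. If $d=\infty$, then $M=U^2I$ satisfies (7), and Lemma 4 applies.

For finite $d$, take the global frame $P$ of Lemma 2 and put
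$$r_j=U^{-1+2^{1-j}},\qquad R=\operatorname{diag}(r_1I,\dots,r_{d+1}I),\qquad M=P^{-\top}R^{-2}P^{-1}.$$
Then $1=r_1\ge r_2\ge\cdots$ and $Ur_{j+1}^2=r_j$. Along $\dot x=f+Bu$, $\dot\delta=A\delta$, the vector $\eta=P^{-1}\delta$ obeys $\dot\eta=(A_0+\sum u_iA_i)\eta$, where $A_0=P^{-1}(Df\,P-\partial_fP)$. The left side of (7) is $(R^{-2}\eta)^\top\dot\eta$, and $\rho=\|R^{-1}\eta\|\ge\|\eta\|$.

The term with $A_0$ is at most $C\rho\|R^{-2}\eta\|$. The diagonal blocks of the other $A_i$ contribute zero. A block $(j,l)$ with $j<l$ contributes at most
$$CU\frac{\|\eta_j\|\|\eta_l\|}{r_j^2}=C\,\frac{Ur_l^2}{r_j}\,\frac{\|\eta_j\|}{r_j}\,\frac{\|\eta_l\|}{r_l^2}\le C\rho\,\|R^{-2}\eta\|.$$
Since $R^{-2}\eta=P^\top M\delta$, inequality (7) holds. Finally, $M\ge cI$ and $\|M\|^{1/2}\le C/r_{d+1}=CU^{1-2^{-d}}$.

(b) Let $n=d+1$, $N_j=\mathbf e_j\mathbf e_{j+1}^\top$ and $N=\sum_{j=1}^dN_j$. With $\mathcal X$ the unit ball and $v\in\mathbb R^n$ part of the input, consider

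$$\dot x=v+u_1Nx+w, \tag{9}$$
$$\dot x=v+\sum_{j=1}^d u_jN_jx+w. \tag{10}$$

For both plants, $\mathfrak h_x$ is strictly upper triangular and contains $N$, so the depth is at most $d$. A nilpotent matrix acts as zero on a skew quotient, and $N^d\ne0$. Hence the depth equals $d$.

*Plant (9).* The pair $(N,\mathbf e_n)$ is controllable. Choose a row $F$ such that $N+\mathbf e_nF$ has simple imaginary eigenvalues, and $M_0>0$ such that $\langle M_0(N+\mathbf e_nF)\rangle=0$. Put
$$\omega=U^{-1/(d+1)},\quad R=\operatorname{diag}(1,\omega,\dots,\omega^d),\quad M=R^{-1}M_0R^{-1},\quad \zeta=R^{-1}\delta.$$
Since $R^{-1}NR=\omega N$, the left side of (7) equals
$$u_1\omega\,\zeta^\top M_0N\zeta=-u_1\omega\,(\mathbf e_n^\top M_0\zeta)\,F\zeta=-u_1\omega^{d+1}(\mathbf e_n^\top M\delta)\,F\zeta.$$
This is at most $C\rho\|M\delta\|$. Lemma 4 gives $\gamma(U)\le C\omega^{-d}=CU^{d/(d+1)}$.

*Plant (10).* Consider any controller of tube gain $\gamma$. Take $x^\star=0$, $v^\star=0$, $w=0$ and $\delta(0)=\mathbf e_n$. For small $\sigma$,
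$$\dot\delta=\sum_j u_j^\star N_j\delta+r,\qquad\|r\|\le2\gamma.$$
Put $q=U/(16\gamma)$. If $q<d$, the desired lower bound already holds, so assume $q\ge d$.

Define $a_{d+1}=1$ and $a_j=qa_{j+1}^2$. For $j=d,\dots,1$ in turn, set $u_j^\star=U$, with the other nominal inputs zero, for a time $a_{j+1}/(4\gamma)$. Suppose that the component $\delta_{j+1}$ is at least $a_{j+1}$ when this phase begins. It then stays at least $a_{j+1}/2$ during the phase. The total time elapsed at the end of the phase is at most $d\,a_{j+1}/(4\gamma)$, and before the phase $\delta_j$ was driven only by $r$. So at its end
$$\delta_j\ge\frac{Ua_{j+1}^2}{8\gamma}-\frac{d\,a_{j+1}}2\ge qa_{j+1}^2=a_j.$$
By induction, $\gamma\ge a_1=q^{2^d-1}$. Equivalently, $\gamma\ge(U/16)^{1-2^{-d}}$. ∎

## V. Tubes with Zero Initial Error

Theorem 2 shows that $\alpha(U)$ can be bounded at any depth, because strong feedback suppresses a matched disturbance before much error develops. Unmatched disturbances behave differently.

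Let $H_x$ be the group generated by $\{e^Q:Q\in\mathfrak h_x\}$, and let $V(x)$ be the subspace of vectors whose $H_x$-orbit is bounded. By averaging, $V(x)$ is the largest skew invariant subspace. In particular, $V(x)=\mathbb R^n$ exactly when $d(x)=0$.

**Theorem 3.** *Let $x_0$ be a regular point of the smooth plant (1).*

*(a) If $\sup_U\alpha(U)<\infty$, then $\operatorname{range}B_w(x_0)\subset V(x_0)+\operatorname{range}B(x_0)$.*

*(b) Suppose that one controller (2), with $\|k(x,x^\star)\|\le C\|x-x^\star\|$, has the same finite disturbance gain at every level. Then $\operatorname{range}B_w(x_0)\subset V(x_0)$. If also $\operatorname{rank}B_w(x_0)=n$, then (C1) has a positive definite solution near $x_0$.*

*(c) If $V(x_0)=0$, $\operatorname{rank}B$ is constant near $x_0$, and $\operatorname{range}B_w(x_0)\not\subset\operatorname{range}B(x_0)$, then $\alpha(U)\ge cU$.*

*Proof.* For (a) and (b), take at each level a causal controller with disturbance gain $\bar\alpha$ independent of $U$, and take $\sigma\le\min\{\sigma_0,1/(\bar\alpha U)\}$. Fix a unit vector $w_0$ and a small $t>0$. Use the plan with $u^\star=0$ and $x^\star(t)=x_0$, and let $w=\sigma w_0$ on $[0,t]$. Let $\delta_t$ be a limit point of $\delta(t)$ as $U\to\infty$.

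Any $h\in H_{x_0}$ is a finite product of exponentials of small elements of $\mathfrak h_{x_0}$. Append the corresponding loops after time $t$, with $w=0$. By causality this does not change $\delta(t)$. Lemma 3 gives $\|h\delta_t\|\le\bar\alpha$ in the limit. Hence $\delta_t\in V(x_0)$.

Integrating the error equation over $[0,t]$ gives
$$\delta_t/t=B_w(x_0)w_0+B(x_0)v_t+O(t),$$
where $v_t$ is a limit of the time averages of $(u-u^\star)/\sigma$. Letting $t\to0$ proves (a). In (b) we have $\|\delta\|=O(t)$ on $[0,t]$, so $v_t=O(t)$ and $B_w(x_0)w_0\in V(x_0)$. The last assertion of (b) follows from Remark 2.

For (c), fix a causal controller of disturbance gain $\alpha$. Since $V(x_0)=0$, compactness of the unit sphere gives finitely many $h\in H_{x_0}$ such that each $v\ne0$ has $\|hv\|>4\|v\|$ for one of them. By Lemma 3, for large $U$, small $\sigma$ and any nominal state near $x_0$, one of finitely many loop sequences gives

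$$\|\delta^+\|\ge3\|\delta^-\|-C\alpha/U. \tag{11}$$

Choose a unit vector $w_0$ and a smooth $\nu(x)$ with $\nu^\top B=0$ near $x_0$ and $\nu(x_0)^\top B_w(x_0)w_0=1$. Start at $x_0$ with $u^\star=0$ and $w=\sigma w_0$. On a fixed short interval, and for small $\sigma$,
$$\frac{d}{dt}\big(\nu(x^\star)^\top\delta\big)\ge\tfrac12-C\|\delta\|.$$
So $\|\delta\|$ reaches a value $c_1>0$ independent of $U$ and of the controller. This also settles bounded $U$.

From that time on, set $w=0$ and apply (11) repeatedly. Causality allows each sequence to be chosen from the current error. Either $C\alpha/U>c_1$, or the error at least doubles in each of $\lfloor cU\rfloor$ steps. In both cases $\alpha\ge cU$. ∎

## VI. Application to Rate-Controlled Vehicles

Depth zero does not guarantee bounded tubes, since a fast plan can also cancel the average effect of the feedback. For the following class, which has constant input fields, we determine exactly when the gains are bounded.

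### A. A determinant criterion

Consider

$$\ddot p=a(\xi)+w,\qquad\dot\xi=u,\qquad p,\xi\in\mathbb R^m, \tag{12}$$

with $\mathcal X=\mathbb R^{2m}\times\Xi$. The set $\Xi$ is compact and convex with nonempty interior, and $a$ is smooth near it. Assume that $J=Da$ is invertible on $\Xi$. After reflecting a coordinate of $p$ if necessary, $\det J>0$ there. Define
$$\Delta=\min\{\det\bar J:\bar J\in\operatorname{conv}J(\Xi)\}.$$

**Theorem 4.** *For the plant (12) under these assumptions:*

*(a) If $\Delta>0$, then $\gamma(U)\le C$, and one controller (2) achieves this for all $U$.*

*(b) If $\Delta=0$, then $\alpha(U)\to\infty$.*

*(c) If $\Delta<0$, then $cU\le\alpha(U)\le\gamma(U)\le CU$.*

*The lower bounds also hold for noncausal controllers.*

*Proof.* Put $e=p-p^\star$, $s=\dot e+e$ and $\eta=\xi-\xi^\star$.

*Upper bounds.* We first find $\psi$, homogeneous of degree one and Lipschitz in $s$, with $s^\top J(\xi^\star)\psi\ge2\|s\|^2$. In general, take $\psi=2J(\xi^\star)^{-1}s$ and put $\Lambda=U$.

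If $\Delta>0$, we can make $\psi$ independent of $\xi^\star$, and we put $\Lambda=1$. For each unit $s$, the compact convex set $\{\bar J^\top s:\bar J\in\operatorname{conv}J(\Xi)\}$ misses zero. Separation gives a vector $v$ with $s^\top J(\xi)v>2$ for all $\xi\in\Xi$, and this persists for nearby $s$. Combine these vectors by a smooth partition of unity on the sphere, and extend homogeneously.

Let $y=\eta+\psi$, $\zeta=(e,s)$ and $u=u^\star-\ell y$. While $\eta$ is small,
$$\dot e=s-e,\qquad \dot s=s-e+J(\xi^\star)(y-\psi)+w+O(\|\eta\|^2).$$
Consequently
$$\tfrac12\tfrac{d}{dt}\|\zeta\|^2\le-\|\zeta\|^2+C\|\zeta\|\big(\|y\|+\sigma+\|\eta\|^2\big),$$
$$\|\dot y+\ell y\|\le C\Lambda\big(\|\zeta\|+\|y\|+\sigma\big).$$
The running suprema $\bar\zeta$ and $\bar y$ of $\|\zeta\|$ and $\|y\|$ therefore satisfy
$$\bar\zeta\le C\big(\sigma+\bar y+(\bar\zeta+\bar y)^2\big),\qquad \bar y\le C\sigma+C(\Lambda/\ell)(\bar\zeta+\bar y+\sigma).$$
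Taking $\ell/\Lambda$ to be a large constant gives $\bar\zeta+\bar y\le C\sigma+C(\bar\zeta+\bar y)^2$. For small $\sigma$, continuity yields $\bar\zeta+\bar y\le2C\sigma$. Thus the state error is $O(\sigma)$ and the input error is $O(\Lambda\sigma)$.

*Lower bounds.* Let $\xi_0$ be a Lipschitz curve in $\Xi$ of period one, and put $\bar J=\int_0^1J(\xi_0(t))\,dt$. Such averages are dense in $\operatorname{conv}J(\Xi)$, since the curve can dwell at finitely many points and move quickly between them.

Let $L_0>0$ be a Lipschitz constant of $\xi_0$, and use a plan with $\xi^\star(t)=\xi_0(Ut/L_0)$. For a unit vector $\nu$, the periodic function
$$G(t)=\int_0^t\nu^\top\big(J(\xi^\star)-\bar J\big)\,dt'$$
satisfies $\|G\|\le CL_0/U$. Take $w=\sigma\nu$, zero initial error and a controller of disturbance gain $\alpha$. Integration by parts gives
$$\nu^\top\dot e(T)=\sigma T+\int_0^T\nu^\top\bar J\eta\,dt+G(T)\eta(T)-\int_0^TG\,(u-u^\star)\,dt+O(\alpha^2\sigma^2T).$$
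The left side is at most $\alpha\sigma$. Divide by $\sigma T$, let $T\to\infty$, and then let $\sigma\to0$. We obtain

$$1\le\alpha\big(\|\bar J^\top\nu\|+CL_0/U\big). \tag{13}$$

If $\Delta=0$, we can make $\|\bar J^\top\nu\|$ arbitrarily small before letting $U\to\infty$, which proves (b). If $\Delta<0$, start from a curve with $\det\bar J<0$ and contract it linearly to a point of $\Xi$. Some intermediate curve has singular $\bar J$. Choosing $\nu$ with $\bar J^\top\nu=0$ in (13) proves (c). ∎

*Remark 4.* In case (c), the only surviving term of (13) comes from the input tube. Accepting a larger finite state tube does not reduce its linear growth.

### B. The 3D quadrotor

After omitting the constant yaw angle and changing the signs of $p$ and $w$, the quadrotor of [1] is (12) with $\xi=(\tau,\phi,\theta)$ and
$$a(\xi)=\tau\,(\sin\theta,\,-\cos\theta\sin\phi,\,\cos\theta\cos\phi)^\top-g\,\mathbf e_3.$$
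Here $\det J=\tau^2\cos\theta$.

**Corollary 2.** *Let position and velocity be unconstrained. On the envelope $\tau\in[g/2,2g]$, $|\phi|,|\theta|\le60^\circ$ of [1], both $\alpha(U)$ and $\gamma(U)$ have exact order $U$. For $|\phi|,|\theta|\le30^\circ$ and any compact interval of positive thrusts, both are bounded.*

*Proof.* On the first envelope,
$$\tfrac23J(g/2,60^\circ,-60^\circ)+\tfrac13J(2g,-60^\circ,60^\circ)=\frac1{12}\begin{bmatrix}-2\sqrt3&0&6g\\-\sqrt3&-3g&-9g\\3&\sqrt3\,g&-\sqrt3\,g\end{bmatrix}.$$
This matrix has determinant $-g^2/48$, so Theorem 4(c) applies.

On the second envelope, write a nonzero vector, up to sign, as $\nu=(\nu_1,-r\sin\chi,r\cos\chi)^\top$, with $r\ge0$ and $|\chi|\le90^\circ$. The entries of $\nu^\top J$ are
$$\nu_1\sin\theta+r\cos\theta\cos(\phi-\chi),\qquad-\tau r\cos\theta\sin(\phi-\chi),\qquad\tau\big(\nu_1\cos\theta-r\sin\theta\cos(\phi-\chi)\big).$$
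If the third vanishes somewhere on $\Xi$, then $|\nu_1|\le r/\sqrt3$, so $r>0$. If the second also vanishes somewhere, then $|\chi|\le30^\circ$. The first is then at least $r\cos\theta\,(1/2-1/3)>0$ throughout $\Xi$.

Thus one entry has a constant nonzero sign on $\Xi$, and $\nu^\top\bar J\ne0$ for every $\bar J\in\operatorname{conv}J(\Xi)$. This convex set contains no singular matrix, so $\Delta>0$ and Theorem 4(a) applies. ∎

## VII. Conclusion

For state and input tubes that must absorb small initial errors, growth slower than $\sqrt U$ forces the Killing condition near every regular point, whatever the controller. When the input matrix is analytic with full row rank and the region is compact, the depth places the growth between $U^{d/(d+1)}$ and $U^{1-2^{-d}}$, and both ends occur. For the quadrotor of [1], dependence of the tubes on the rate bounds is unavoidable on the $60^\circ$ envelope and avoidable on a $30^\circ$ envelope.

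These results concern orders of growth, and the upper bounds are for sufficiently small perturbations. We have not determined the exponent of an arbitrary plant with $2\le d<\infty$, even when $B$ has full row rank. Examples (9) and (10) show that this requires an invariant finer than the depth.
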